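# Size–Depth–Accuracy Trade-offs for Deep Forests on Finite-State Tasks via the Lower Central Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep forest passes the class vectors of one layer of forests to the next. Parity and modular addition separate it from single trees and forests, yet two layers of linear size already solve both tasks. When are more layers needed, and what do they buy? We study this question for targets computed by a fixed finite automaton on $m$ i.i.d. inputs with full support. Each such task has an associated finite group, whose lower central series defines risks $R_0,R_1,\ldots,R_\infty$. Suppose that every input symbol permutes the states, and let $0<\beta<\min(1,\alpha)$. We prove that the best risk with $m^\alpha$ leaves and $m^\beta$ forests is $R_c+o(1)$ for $c=\lfloor(\alpha-\beta)/(1-\beta)\rfloor$, whenever this ratio is not an integer. For arbitrary automata we prove a trichotomy. With polynomially many leaves and boundedly many forests per layer, reaching a small constant error takes one layer, two layers, or, for infinitely many $m$, as many as $m^{1-o(1)}$ layers. The last case already occurs with three states. The lower bounds allow real leaf values and connections to all earlier layers, while the upper bounds use one voting forest per layer. All results concern representation rather than training.

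## 1 Introduction

Deep forest stacks tree ensembles and appends their class vectors to the input of the next layer (Zhou & Feng, 2019). Its expressiveness has been studied through the tree cascade, in which each layer is one tree that passes one label. Lyu et al. (2024) separated cascades from single trees and exact forests using parity. Anonymous (2027) used modular addition to separate cascades from bounded-error forests for even moduli, and asked which other tasks with compact sequential representations benefit from depth.

These separations do not show that the original architecture ever needs a third layer. A forest of stumps can output $\sum_i x_i$ as a vote count, and one further tree can reduce it modulo $p$, using $O(mp)$ leaves in total. Empirically, too, most of the gain of deep forests appears in the first two layers (Arnould et al., 2021). This leaves two questions.

*Which sequential tasks need many layers when class vectors are passed?*

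*What is the best accuracy for a given number of layers and leaves?*

We address both for finite-state tasks with i.i.d. inputs. A useful example is *signed addition*, where each input $(u,v)$ updates the state by $s\mapsto(-1)^us+v \bmod p$. Take uniform inputs and a sufficiently large constant number of forests. For $p=8$, the best accuracy rises from $1/8$ to $1/4$, $1/2$ and $1$ as the size exponent passes $1$, $2$ and $3$. For $p=3$, no polynomial size beats random guessing by a constant until the number of forests is $m^{1-o(1)}$. The difference is that a forest can count ordered patterns of $c$ inputs with about $m^c$ leaves, and such counts resolve exactly $c$ levels of commutators in the group of state updates.

For a fixed task with i.i.d. inputs of full support, we obtain the following results.

- When all updates are permutations, we determine the optimal risk at polynomial budgets of leaves and forests, away from the transition lines (Corollary 7).
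- For every task, we give a finite criterion that decides whether polynomial-size models need one, two or $m^{1-o(1)}$ forests (Corollary 9).
- For signed addition with uniform inputs, we obtain the matching bounds in Table 1.

**Table 1:** Leaf complexity for uniform inputs, fixed $p$ and a sufficiently small constant error. Here $D_0$ is a constant, and $\tilde\Theta$ hides powers of $\log m$.

| Task | One forest | $D$ layers of one forest, $D_0\le D\le m$ |
|---|---|---|
| Modular addition | $2^{\Omega(\sqrt m)}$ | $\tilde\Theta(m)$ |
| Signed addition, $p=2^c\ge4$ | $2^{\Omega(\sqrt m)}$ | $\tilde\Theta(m^c/D^{c-1})$ |
| Signed addition, $p$ not a power of two | $2^{\Omega(\sqrt m)}$ | $2^{\Theta(\log m+\log^2(m/D))}$ |

## 2 Related Work

**Depth and automata.** Lyu et al. (2024) and Anonymous (2027) prove lower bounds against one tree or one forest. Ours apply to models with many layers. Gan et al. (2024) simulate automata by auto-regressive trees and compare them with single trees. For transformers, Liu et al. (2023) show that constant depth suffices for solvable automata. For polynomial-size deep forests with boundedly many forests per layer, the boundary turns out to be nilpotency.

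**Groups and multiparty communication.** The closest mathematical precedent is Raymond et al. (1998). They show that the worst-case $k$-party complexity of a group is bounded exactly when it is nilpotent of class less than $k$, using the subword counts of Thérien (1983) for the upper bound. Gowers & Viola (2018) prove mixing of interleaved products in $\mathrm{SL}(2,q)$. We need an average-case bound for every finite group, relative to each term of its lower central series. Its proof combines the inequality of Babai et al. (1992) with the face-commutator identity familiar from Host & Kra (2005).

**Threshold circuits.** Reducing circuits to multiparty protocols after a random restriction is due to Håstad & Goldmann (1991), Razborov & Wigderson (1993) and Nisan (1993); see Lovett & Srinivasan (2011) for the average case. This method already gives $m^{\Omega(\log m)}$ bounds for specially designed functions. Our additions are the exact exponents, the exact accuracy levels, and the treatment of all automata.

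## 3 Preliminaries

Let $[q]_0=\{0,\ldots,q-1\}$ and $p,q\ge2$. The coordinates of $\boldsymbol x\in[q]_0^m$ are drawn independently from a distribution $\mu$ with full support. Labels lie in $[p]_0$, and $R(h)$ is the probability that $h$ misclassifies $\boldsymbol x$. We write $\log$ for the base-two logarithm.

**Definition 1 (Finite-state tasks).** *A task consists of a finite state set, an initial state $s_0$, a map $\varphi(x)$ from states to states for each symbol $x$, and a label for each state. Extend $\varphi$ to words by composing from left to right, and let $\ell(f)$ be the label of the state $f(s_0)$. The target is $\ell(\varphi(\boldsymbol x))$. The task is reversible if every $\varphi(x)$ is a permutation.*

Throughout, the task and $\mu$ are fixed, constants may depend on them, and $m$ is sufficiently large.

**Definition 2 (Deep forests).** *A deep forest is a sequence of layers of forests, with one forest in the last layer. An internal node tests $z\le\theta$, where $z$ is an input coordinate or an output coordinate of a forest in an earlier layer. Each leaf holds a vector in $\mathbb R^p$, and a forest outputs the sum of the vectors reached in its trees. The prediction is a largest coordinate of the last output, with ties broken by a uniformly random priority order. We write $L$ for the total number of leaves and $N$ for the number of forests.*

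*A deep forest is plain if each layer has one forest, each layer reads only $\boldsymbol x$ and the preceding layer, and each leaf casts one vote for one class.*

Averaging instead of summing only rescales thresholds. The number of trees in a forest is unrestricted. With boundedly many forests per layer, as in the original architecture, $N$ is proportional to the depth.

**Definition 3 (Approximation complexity; Lyu et al., 2024).** *Let $\mathcal C(\mathcal H,\epsilon)$ be the least number of leaves of a model in $\mathcal H$ with risk at most $\epsilon$. Let $\mathcal H_D$ contain the deep forests with at most $D$ forests, and let $\mathcal H_D^\circ\subseteq\mathcal H_D$ contain the plain ones.*

We next extract a group from the task. The sets $\varphi([q]_0^n)$ are the powers of one element of a finite semigroup. Hence we can fix $n\ge1$ such that $T=\varphi([q]_0^n)$ satisfies $TT=T$. Take an element of $T$ with smallest image, and let $e$ be its idempotent power. Each element of
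$$G=eTe\subseteq T$$
permutes the image of $e$ and is determined by this permutation. Thus $G$ is a group with identity $e$. Its lower central series is
$$\Gamma_0=G,\qquad \Gamma_{c+1}=[\Gamma_c,G].$$
These subgroups are normal, and $G/\Gamma_c$ is nilpotent of class at most $c$. For $c\ge|G|$ they equal a fixed subgroup $\Gamma_\infty$.

Cut $\boldsymbol x$ into $M=\lfloor m/n\rfloor$ blocks of length $n$ and a remainder. Let $\tau_i\in T$ be the map of block $i$, and call the block an *anchor* if $\tau_i\in G$. If there is an anchor, then
$$\varphi(\boldsymbol x)=a\,g\,b,$$
where $g\in G$ is the product from the first anchor through the last, and $a,b$ are the maps of the remaining prefix and suffix.

**Definition 4 (Benchmark risks).** *For $c\in\{0,1,\ldots,\infty\}$, the predictor $o_c$ outputs the most frequent value of $\ell(ag'b)$ over $g'\in g\Gamma_c$, choosing the smallest in a tie. It outputs $0$ if there is no anchor. Let $R_c=R(o_c)$.*

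Thus $o_c$ knows the two ends of the input and knows the middle modulo $\Gamma_c$. The risk $R_c$ may depend on $m$. In a reversible task, $G=T$ and every block is an anchor.

For signed addition, let $p\ge3$, $(u,v)\in\{0,1\}\times[p]_0$ and $s_0=0$, with each state as its own label. Then $G$ is dihedral, and for $c\ge1$ the subgroup $\Gamma_c$ consists of the translations by multiples of $2^c$. Under uniform inputs,
$$R_c=1-\gcd(2^c,p)/p\qquad(c=0,1,\ldots).\tag{1}$$

## 4 Main Results

Subsections 4.1 and 4.2 give upper and lower bounds for deep forests. Subsection 4.3 classifies all tasks, and Subsection 4.4 treats superpolynomial sizes.

### 4.1 Approximation Complexity Upper Bounds for Deep Forests

A class vector can carry a large integer. One layer can therefore count the occurrences of a pattern, and the next can reduce this count modulo a constant.

**Theorem 5.** *The following upper bounds hold.*

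1. *For a reversible task and a fixed integer $c\ge1$, there is a constant $D_0$ such that, for $D_0\le D\le m$,*
$$\mathcal C(\mathcal H_D^\circ,R_c)=O\big(m\,(m/D)^{c-1}\big).$$
2. *For every task, $\mathcal C(\mathcal H_2^\circ,R_\infty+1/m)\le m^{O(1)}$ and $\mathcal C(\mathcal H_{m+1}^\circ,0)=O(m)$.*
3. *For every task and $0<\epsilon\le1/2$, a single tree with $\epsilon^{-O(1)}$ leaves has risk at most $R_0+\epsilon$.*

For the first conclusion, we divide the input into about $D$ segments. Patterns of length at most $c$ determine the product of a segment modulo $\Gamma_c$, and counting them costs about $(m/D)^c$ leaves. Appendix B gives the proof.

### 4.2 Approximation Complexity Lower Bounds for Deep Forests

Our main theorem shows that improving on $R_c$ costs about as much as counting patterns of length $c+1$, however the class vectors are used.

**Theorem 6.** *For every task there are constants $C,C'$ with the following property. Let $c\ge0$ be an integer, let $0<\epsilon\le1/2$, and let $h$ be a deep forest with $N$ forests and $L$ leaves. If $R(h)\le R_c-\epsilon$, then*
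$$L\ \ge\ \frac{\epsilon\, m\,(m/N)^c}{\big(C^{c+1}\log^4(L/\epsilon)\big)^{c+1}}.\tag{2}$$
*If $R(h)\le R_\infty-\epsilon$, then*
$$N\ \ge\ m\,2^{-C'\sqrt{\log(L/\epsilon)}}.\tag{3}$$

For reversible tasks, Theorems 5 and 6 match up to logarithmic factors at every level of the series.

**Corollary 7.** *Consider a reversible task. Fix $0\le\beta<1$ and $\alpha>\beta$ such that $(\alpha-\beta)/(1-\beta)$ is not an integer, and let $D_0$ be a sufficiently large constant. The minimum risk of a deep forest with at most $m^\alpha$ leaves and $\max(D_0,m^\beta)$ forests is*
$$R_c+o(1),\qquad c=\left\lfloor\frac{\alpha-\beta}{1-\beta}\right\rfloor.$$
*The same holds for plain deep forests.*

The optimal accuracy is therefore a staircase, with steps only on the lines $\alpha=\beta+c(1-\beta)$. Real leaf values and additional connections do not move these lines.

The proof of Theorem 6 has three steps. First, we leave about $N$ random blocks free, up to logarithmic factors, and fix the rest. If Eq. (2) fails, we can arrange that no relevant leaf reads more than $c$ free blocks. Second, we distribute the free blocks among $c+1$ players, each of whom sees all blocks except their own. The input tests of every relevant leaf are then visible to some player, so the players can evaluate the model with about $N$ bits. Third, we show that so short a conversation reveals almost nothing about the position of $g$ within its coset of $\Gamma_c$. Appendix C gives the details.

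### 4.3 A Trichotomy for All Finite-State Tasks

It remains to understand one forest, whose vote counts are only compared with one another.

**Theorem 8.** *For every task, each $h\in\mathcal H_1$ with $L$ leaves satisfies*
$$R(h)\ge R_0-O\big(\log(Lm)/\sqrt m\big).$$

The proof adapts the dimension argument of Aspnes et al. (1991). The bound can also be derived from the recent sensitivity theorem of OpenAI (2026), which we do not use.

Call a normal subgroup $\Gamma$ of $G$ *silent* if $\ell(agb)=\ell(ag'b)$ whenever $a\in T$, $b$ is the map of a word, $g\in G$ and $g'\in g\Gamma$. This is a finite condition.

**Corollary 9.** *Every task falls into exactly one of the following cases. The lower bounds hold for some constant $\epsilon_0>0$ and all large $m$ in some residue class modulo $n$.*

1. *$G$ is silent. For each fixed $\epsilon>0$, one tree of constant size has risk at most $\epsilon$.*
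2. *$\Gamma_\infty$ is silent but $G$ is not. One forest needs $2^{\Omega(\sqrt m)}$ leaves for risk $\epsilon_0$, while two plain layers of polynomial size have risk $o(1)$.*
3. *$\Gamma_\infty$ is not silent. A deep forest of polynomial size needs $m^{1-o(1)}$ forests for risk $\epsilon_0$, while $m+1$ plain layers of linear total size have risk zero.*

In particular, no finite-state task in this setting has a required depth such as $\log m$ or $\sqrt m$. A task with two states has $|G|\le2$, so the third case needs at least three states. By Eq. (1), signed addition modulo three belongs to it. Appendix D proves both results.

### 4.4 Tight Bounds beyond Polynomial Size

For constant $N$, Eq. (3) gives only $L\ge m^{\Omega(\log m)}$. The next theorem shows that this rate cannot be improved in general.

**Theorem 10.** *The following statements hold.*

1. *Consider signed addition with uniform inputs, where $p$ is not a power of two. Fix $0\le\epsilon<R_\infty$. For $2\le D\le m$, both $\mathcal C(\mathcal H_D,\epsilon)$ and $\mathcal C(\mathcal H_D^\circ,\epsilon)$ equal*
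$$2^{\Theta(\log m+\log^2(m/D))}.$$
2. *If $G$ is solvable, then $\mathcal C(\mathcal H_2^\circ,1/m)\le2^{(\log m)^{O(1)}}$. If this bound fails for any finite-state task, then $\mathsf{NC}^1\not\subseteq\mathsf{ACC}^0$.*

The second conclusion follows from classical circuit simulations. It shows that a stretched-exponential separation between two layers and many layers on these tasks would settle a major problem in circuit complexity. The proof is in Appendix E.

## 5 Conclusion and Future Work

**Conclusion.** On finite-state tasks with i.i.d. inputs, the lower central series determines when a polynomial-size deep forest needs many forests. On reversible tasks it also gives the exchange rate between forests, leaves and accuracy. Modular addition occupies the first level of this series.

**Future work.** For irreversible tasks, the lower bounds hold but we have not determined the optimal polynomial exponents. We have also not determined those exponents for fewer than $D_0$ layers. This paper contains no experiments, and whether layer-wise training finds the counting representations remains open.

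## References

Anonymous. Depth separations for multi-class tree cascades via modular addition. Under review at *ICLR*, 2027.

L. Arnould, C. Boyer, and E. Scornet. Analyzing the tree-layer structure of deep forests. *ICML*, 2021.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *STOC*, 1991.

L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

R. Beigel and J. Tarui. On ACC. *Computational Complexity*, 1994.

Y. Gan, T. Galanti, T. Poggio, and E. Malach. On the power of decision trees in auto-regressive language modeling. arXiv:2409.19150, 2024.

W. T. Gowers and E. Viola. Interleaved group products. arXiv:1804.09787, 2018.

J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.

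B. Host and B. Kra. Nonconventional ergodic averages and nilmanifolds. *Annals of Mathematics*, 2005.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

S. Lovett and S. Srinivasan. Correlation bounds for poly-size AC⁰ circuits with $n^{1-o(1)}$ symmetric gates. *RANDOM*, 2011.

S.-H. Lyu, J.-H. Wu, Q.-C. Zheng, and B. Ye. The role of depth, width, and tree size in expressiveness of deep forest. *ECAI*, 2024.

S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.

J.-F. Raymond, P. Tesson, and D. Thérien. An algebraic approach to communication complexity. *ICALP*, 1998.

A. Razborov and A. Wigderson. $n^{\Omega(\log n)}$ lower bounds on the size of depth-3 threshold circuits with AND gates at the bottom. *Information Processing Letters*, 1993.

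D. Thérien. Subword counting and nilpotent groups. In *Combinatorics on Words: Progress and Perspectives*, 1983.

Z.-H. Zhou and J. Feng. Deep forest. *National Science Review*, 2019.

## A Preliminaries

Let $\mu_0=(\min_x\mu(x))^n$. Every word of length at most $n$ has probability at least $\mu_0$.

A *count of size $S$* is a sum of $\{0,1\}$-valued trees on $\boldsymbol x$ with at most $S$ leaves in total. Its values lie between $0$ and $S$. A function $f$ of $r$ coordinates with values in $[W]_0$ is a count of size $Wq^r$, since $f=\sum_{i=1}^{W-1}\mathbb I\{f\ge i\}$.

**Lemma 11.** *Let $Y_1,\ldots,Y_J$ be counts of size $S\ge1$.*

1. *One count of size $(S+1)^J$ determines all of them.*
2. *Let $\sigma_0=0$ and $\sigma_j=\Phi_j(\sigma_{j-1},Y_j)\in[W]_0$ for arbitrary maps $\Phi_j$. Any label determined by $\sigma_J$ is computed by a plain deep forest with $J+1$ layers and $O(JW^2S)$ leaves.*

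*Proof.* For the first claim, repeat trees to form $\sum_j(S+1)^{j-1}Y_j$.

For the second, we make layer $j\le J$ cast $z_j=WY_j+\sigma_{j-1}$ votes for class $1$, with all other votes going to class $0$. The number $z_j$ takes at most $W(S+1)$ values and determines $\sigma_j$. Hence the next layer can compute any function of $\sigma_j$ by a tree with that many leaves. Layer $j$ consists of $W$ copies of the trees of $Y_j$ and the trees $\mathbb I\{\sigma_{j-1}\ge i\}$ for $1\le i<W$. The last layer is one tree reading $z_J$. □

**Lemma 12 (Thérien, 1983).** *Let $Q$ be a finite nilpotent group of class at most $c$. There is an integer $\nu\ge1$ such that the product of any sequence over $Q$ is determined by the numbers of occurrences, modulo $\nu$, of the words of length at most $c$ as subsequences.*

In the protocols below, players share random coins and write messages on a common blackboard. The next lemma is a form of the protocol of Nisan (1993).

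**Lemma 13.** *Suppose that each of $L$ bits $I_i$ is assigned to one of $k$ players who knows it. For real $\gamma_i,\theta$ and $0<\delta\le1/2$, the players can decide whether $\sum_i\gamma_iI_i\le\theta$ with error at most $\delta$ using $O(k\log^2(kL/\delta))$ bits.*

*Proof.* Every threshold function on $L$ bits has integer weights with $O(L\log(2L))$ bits (Muroga, 1971). So we may assume that the players hold integers $|z_j|<2^B$, with $B=O(L\log(2L))$, and must decide whether $\sum_jz_j\le0$. Put $Z_i=\sum_j\lfloor z_j/2^i\rfloor$. Then
$$Z_B\in[-k,0],\qquad 2Z_{i+1}\le Z_i\le2Z_{i+1}+k.$$
As $i$ decreases, once $Z_i$ leaves $[-k,0]$ it stays outside on the same side.

The players find the least $i^*$ with $Z_{i^*}\in[-k,0]$ by binary search. In each of the $O(\log B)$ tests, they announce their summands modulo a random prime of $O(\log(kB/\delta))$ bits. A test errs only if this prime divides one of $k+1$ nonzero integers with $O(B+\log k)$ bits. A suitable constant in the prime length makes the total error at most $\delta$.

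If $i^*=0$, the answer is yes. Otherwise $Z_{i^*-1}\in[-2k,k]$ has the same sign as $Z_0$, and residues modulo $3k+1$ reveal it. □

**Lemma 14.** *Let $Y\in G^{t\times k}$ be uniform, and let $\Pi(Y)$ be the product of its entries, row by row. Let $f:G\to[-1,1]$ have mean zero on each coset of $\Gamma_{k-1}$. Let $\phi=\prod_{j=1}^k\phi_j$, where $|\phi_j|\le1$ and $\phi_j$ does not depend on column $j$. Then*
$$\big|\mathbb E[\phi(Y)f(\Pi(Y))]\big|\le\sqrt{|G|}\,\exp\big(-t/(8|G|)^{2k}\big).$$

*Proof.* Let $V\subseteq\mathbb R^G$ consist of the functions with mean zero on each coset, with the Euclidean norm. We may assume $V\ne0$. The formula $(\pi(g)v)(x)=v(xg)$ defines an orthogonal representation on $V$, and $\pi$ averages to zero over $\Gamma_{k-1}$. Moreover, $f(g)=\langle u,\pi(g)f\rangle$, where $u$ is the projection onto $V$ of the indicator of $e$. We have $\|u\|\le1$ and $\|f\|\le\sqrt{|G|}$.

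The group $G^{\{0,1\}^k}$ acts orthogonally on $V^{\otimes2^k}$, with one factor for each vertex $\omega\in\{0,1\}^k$. Let $H_j$ be the subgroup of tuples whose entry at $\omega$ depends only on $\omega_j$. The average $P_j$ of the action of $H_j$ is the orthogonal projection onto its fixed vectors.

Take independent copies $Y^0,Y^1$, and let $Y^\omega$ use column $j$ of $Y^{\omega_j}$. The repeated Cauchy–Schwarz inequality of Babai et al. (1992), followed by independence of the entries, gives
$$
\begin{aligned}
|\mathbb E[\phi f(\Pi)]|^{2^k}
&\le\mathbb E\prod_\omega f(\Pi(Y^\omega))
=\big\langle u^{\otimes2^k},(P_1\cdots P_k)^tf^{\otimes2^k}\big\rangle\\
&\le|G|^{2^{k-1}}\|P_1\cdots P_k\|^t.
\end{aligned}\tag{4}
$$

To bound this norm, take a unit vector $v=v_{k+1}$, and put $v_j=P_jv_{j+1}$ and $\eta=1-\|v_1\|^2$. By orthogonality, $\sum_j\|v_j-v_{j+1}\|^2=\eta$, so $\|v-v_j\|\le\sqrt{k\eta}$. Since $H_j$ fixes $v_j$, each element of $H_j$ moves $v$ by at most $2\sqrt{k\eta}$.

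For $\gamma\in G$, let $\gamma^{(j)}$ be the tuple equal to $\gamma$ on $\{\omega_1=\cdots=\omega_j=1\}$ and to $e$ elsewhere. We claim that, for $\gamma\in\Gamma_{j-1}$, it is a product of at most $(4|G|)^{j-1}$ elements of $H_1\cup\cdots\cup H_k$. This is clear for $j=1$. The commutator of $\gamma^{(j)}$ with the tuple equal to $g$ on $\{\omega_{j+1}=1\}$ and to $e$ elsewhere is $[\gamma,g]^{(j+1)}$. It needs at most $2(4|G|)^{j-1}+2\le4(4|G|)^{j-1}$ factors. Every element of $\Gamma_j$ is a product of at most $|G|$ such commutators, which proves the claim.

The tuples $\gamma^{(k)}$ with $\gamma\in\Gamma_{k-1}$ act on a single tensor factor, so their average sends $v$ to zero. Hence $1\le2(4|G|)^{k-1}\sqrt{k\eta}$, and
$$\|P_1\cdots P_k\|\le\exp\Big(-\frac1{8k(4|G|)^{2k-2}}\Big).$$
Substitute this into Eq. (4) and use $2^k\cdot8k(4|G|)^{2k-2}\le(8|G|)^{2k}$. □

## B Complete Proofs for Theorem 5

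**First conclusion.** Let $Q=G/\Gamma_c$, let $J_0$ be the number of nonempty words over $Q$ of length at most $c$, and put $D_0=J_0+2$. Divide the blocks into
$$J=\min\big(M,\lfloor(D-2)/J_0\rfloor\big)=\Theta(D)$$
consecutive segments of at most $B=\lceil M/J\rceil=O(m/D)$ blocks. Within a segment, the number of occurrences of one word is a sum of at most $B^c$ indicators, each reading at most $nc$ coordinates. It is therefore a count of size $O(B^c)$.

Process these $JJ_0$ counts segment by segment, followed by one count encoding the remainder. By Lemma 12, it suffices to remember the product in $Q$ of the finished segments, the residues collected for the current segment, and finally the remainder. This takes constantly many values and determines $o_c$. Lemma 11 gives $JJ_0+2\le D$ layers and $O(JB^c)=O(m(m/D)^{c-1})$ leaves.

**Second conclusion.** Let $w=\lceil2\mu_0^{-1}\ln m\rceil$. With probability at least $1-1/m$, every $w$ consecutive blocks contain an anchor. Call this event $E$. Define $u_i\in G$ as follows.

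- If block $i$ is not an anchor, put $u_i=e$.
- If it is an anchor and the next anchor $i'$ satisfies $i'\le i+w$, put $u_i=\tau_i\cdots\tau_{i'-1}e$.
- Otherwise put $u_i=\tau_i$.

Each $u_i$ depends on $O(\log m)$ coordinates. On $E$ we have $g=u_1\cdots u_M$, and $(a,b)$ is determined by the first and last $O(\log m)$ coordinates.

Apply Lemma 12 to the images of the $u_i$ in $G/\Gamma_\infty$. On $E$, the value of $o_\infty$ is determined by constantly many counts of polynomial size: the subsequence counts and one count encoding $(a,b)$. Merge them by Lemma 11(1), and apply Lemma 11(2) with $J=1$.

For the exact model, apply Lemma 11(2) with $Y_j=x_j$ and with $\sigma_j$ encoding the state of the task.

**Third conclusion.** Read the remainder and the first and last $\lceil\mu_0^{-1}\ln(2/\epsilon)\rceil$ blocks, or the whole input if these overlap. Except with probability $\epsilon$, this determines $o_0$. The complete tree on these coordinates has $\epsilon^{-O(1)}$ leaves. □

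## C Complete Proofs for Theorem 6 and Corollary 7

We begin with two reductions, which Appendix D also uses.

For each $g\in G$, fix a word of length $n$ with map $g$. For $0<\rho\le\mu_0$, the block distribution is a mixture giving weight $\rho$ to the uniform distribution on these words. We may therefore generate $\boldsymbol x$ by *marking* blocks independently with probability $\rho$, filling marked blocks uniformly from these words, and filling the others from the residual distribution.

**Lemma 15.** *Fix the marks, a set $F$ of $r\ge1$ marked blocks, and all symbols outside $F$. The blocks in $F$ can be relabeled, each by a bijection, as independent uniform elements $y_1,\ldots,y_r$ of $G$ so that the target is $\lambda(y_1\cdots y_r)$ for some $\lambda:G\to[p]_0$. The conditional accuracy of $o_c$ is*
$$A_c(\lambda)=\mathbb E_{g\in G}\max_{l\in[p]_0}\ \Pr_{g'\in g\Gamma_c}[\lambda(g')=l].$$

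*Proof.* The maps $g_1,\ldots,g_r$ of the blocks in $F$ are independent and uniform in $G$. These blocks are anchors, so $a$ and $b$ are fixed. Since $g_i=eg_ie$, we can write $g=v_0g_1v_1\cdots g_rv_r$ with fixed $v_i\in G$. Put $y_1=v_0g_1v_1$, $y_i=g_iv_i$ for $i>1$, and $\lambda(g)=\ell(agb)$. Then $g=y_1\cdots y_r$ is uniform, and the formula follows from Definition 4. □

For a leaf, let $I(\boldsymbol x)$ indicate that $\boldsymbol x$ passes the tests on input coordinates along its path. This is a product of indicators over the blocks and the remainder. The leaf *touches* a block if the corresponding factor is not identically one. Given $0<\delta\le1/2$, call the leaf *narrow* if it touches at most $w=\lceil\mu_0^{-1}\ln(L/\delta)\rceil$ blocks.

**Lemma 16.** *Let $h'$ be obtained from $h$ by setting the vector of every leaf that is not narrow to zero. Then $R(h')\le R(h)+\delta$.*

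*Proof.* Each changed leaf has $\Pr[I=1]\le(1-\mu_0)^w\le\delta/L$. If all these indicators vanish, induction over the layers shows that $h$ and $h'$ have the same outputs. □

*Proof of Theorem 6.* Put $k=c+1$, $\delta=\epsilon/6$ and $\Lambda=\log(L/\epsilon)\ge1$. Form $h'$ as in Lemma 16. No constant in this proof depends on $c$ or $\epsilon$.

**Step 1: $h'$ is evaluated by threshold queries.** Process the forests in order. Suppose that all tests on earlier outputs have been decided. Each output coordinate of the current forest is then a known linear combination of the indicators $I$ of its narrow leaves. At most $L$ thresholds are ever applied to this coordinate, so binary search decides all of them with $O(\Lambda)$ linear threshold queries. Given the priority order, $p-1$ further queries determine the prediction.

There are $O(N\Lambda)$ queries in total, and $N\le L$. Suppose that every narrow indicator is known to one of $k$ players. By Lemma 13 and a union bound, they can evaluate $h'$ with error at most $\delta$ using at most
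$$K=O(k^3N\Lambda^3)$$
bits. Define
$$t=\left\lceil(8|G|)^{2k}\big(K+\ln(|G|/\delta)\big)\right\rceil,\qquad\rho=\frac{8kt}M.$$
Steps 2 and 3 show that $R(h)>R_c-\epsilon$ whenever
$$\rho\le\mu_0\qquad\text{and}\qquad8Lw^{k+1}\rho^{k-1}\le\delta M.\tag{5}$$

**Step 2: every narrow indicator is made visible to a player.** Mark blocks with probability $\rho$. By the Chernoff bound, at least $4kt$ blocks are marked, except with probability $e^{-kt}\le\delta$.

Call a narrow leaf *heavy* if it touches at least $k$ marked blocks. The expected number of blocks touched by heavy leaves is at most $Lw(w\rho)^k$, which is at most $\delta kt$ by Eq. (5). By Markov's inequality, this number is at most $kt$, except with probability $\delta$.

When both events hold, use the marks to choose a set $F$ of exactly $kt$ marked blocks touched by no heavy leaf. Fix everything outside $F$ and apply Lemma 15. Arrange $y_1,\ldots,y_{kt}$ row by row in a $t\times k$ array, and let player $j$ see all columns except column $j$. Each narrow leaf touches fewer than $k$ blocks of $F$. It therefore misses some column, and the corresponding player knows its indicator. The protocol of Step 1 applies.

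**Step 3: the protocol barely improves on $o_c$.** Fix its coins and the priority order. Its transcripts partition the arrays into at most $2^K$ sets. The indicator $\phi_\kappa$ of transcript $\kappa$ is a product of $k$ indicators, the $j$-th of which checks the messages of player $j$ and ignores column $j$. The transcript determines the output label $l_\kappa$.

Write $\mathbb I\{\lambda(g)=l\}=\bar f_l(g)+f_l(g)$, where $\bar f_l(g)$ is the average of the left side over $g\Gamma_c$. By Lemma 14, the accuracy of the protocol is
$$
\begin{aligned}
\sum_\kappa\mathbb E\big[\phi_\kappa\,(\bar f_{l_\kappa}+f_{l_\kappa})(\Pi)\big]
&\le\mathbb E\max_l\bar f_l(\Pi)+2^K\sqrt{|G|}\,\exp\big(-t/(8|G|)^{2k}\big)\\
&\le A_c(\lambda)+\delta.
\end{aligned}
$$
Average over the coins and the restriction. Adding the protocol error, the two exceptional events of Step 2, and the error in Lemma 16 gives $R(h)\ge R_c-5\delta>R_c-\epsilon$.

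**Step 4: we solve for $L$ and $N$.** If $R(h)\le R_c-\epsilon$, one condition in Eq. (5) fails. For a constant $A\ge1$, we have $w\le A\Lambda$ and $\rho\le A^kN\Lambda^3/m$. If the first condition fails, then
$$m(m/N)^c=N(m/N)^k\le L\,(A^k\Lambda^3/\mu_0)^k.$$
If the second fails, then $M\ge m/(2n)$ gives
$$L>\frac{\delta M}{8w^{k+1}\rho^c}\ge\frac{\epsilon\,m\,(m/N)^c}{96n\,A^{k^2+1}\Lambda^{4k-2}}.$$
Either inequality implies Eq. (2) for a suitable $C$.

For Eq. (3), take $c=|G|+\lceil\sqrt\Lambda\rceil$, so that $R_c=R_\infty$. Taking logarithms in Eq. (2) and dividing by $c$ yields
$$\log(m/N)\le\Lambda/c+2(c+1)\log C+8\log\Lambda=O(\sqrt\Lambda).\qquad\square$$

*Proof of Corollary 7.* We have $\beta+c(1-\beta)<\alpha<1+c(1-\beta)$. For $c\ge1$, Theorem 5(1) attains $R_c$ with $O(m^{\beta+c(1-\beta)})$ leaves. For $c=0$, use Theorem 5(3) with $\epsilon=1/\log m$. Conversely, if a model within the budgets had risk at most $R_c-1/\log m$, then Eq. (2) would give $L\ge m^{1+c(1-\beta)-o(1)}>m^\alpha$. □

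## D Complete Proofs for Theorem 8 and Corollary 9

**Lemma 17.** *Let $P:G^r\to\mathbb R\setminus\{0\}$ be a sum of functions of at most $d\ge1$ coordinates each. For uniform $\boldsymbol y\in G^r$, $\Pi=y_1\cdots y_r$ and any $g,g'\in G$,*
$$\Big|\mathbb E\big[\operatorname{sgn}P\cdot(\mathbb I\{\Pi=g\}-\mathbb I\{\Pi=g'\})\big]\Big|=O(d/\sqrt r).$$

*Proof.* Assume $g\ne g'$, and let $\gamma=g'g^{-1}$ have order $\nu$. Generate a uniform $\boldsymbol y$ by $y_i=u_{i-1}^{-1}\gamma^{z_i}u_i$, where $u_0=e$ and the other $u_i\in G$ and $z_i\in\mathbb Z_\nu$ are independent and uniform. Then $\Pi=\gamma^{\sum_iz_i}u_r$. Fix the $u_i$. The difference of indicators is either zero or
$$\sigma(\boldsymbol z)=\mathbb I\Big\{\sum_iz_i=j_0\Big\}-\mathbb I\Big\{\sum_iz_i=j_0+1\Big\}$$
for some $j_0$.

For $\xi\in\mathbb Z_\nu^r$, let $n_j(\xi)$ count the entries equal to $j$. Let $\Xi$ contain the vectors with $n_0>n_j+d$ for all $j\ne0$. By the Berry–Esseen theorem, two given counts of a uniform vector differ by at most $d$ with probability $O(d/\sqrt r)$. Symmetry gives $|\Xi|/\nu^r\ge1/\nu-O(d/\sqrt r)$.

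For $\xi,\xi'\in\Xi$ and $j\ne0$, the vectors $\xi'$ and $\xi+j\boldsymbol1$ differ in more than $d$ entries. Otherwise,
$$n_0(\xi')>n_j(\xi')+d\ge n_0(\xi)>n_{-j}(\xi)+d\ge n_0(\xi').$$
The Fourier frequencies of $P$ have at most $d$ nonzero entries. Those of $\sigma$ and of $|\sigma|-2/\nu$ have the form $j\boldsymbol1$ with $j\ne0$. Hence every complex function $\psi$ with frequencies in $\Xi$ satisfies
$$\mathbb E[\sigma P|\psi|^2]=0,\qquad\mathbb E[|\sigma||\psi|^2]=\tfrac2\nu\,\mathbb E|\psi|^2.$$

If fewer than $|\Xi|$ points had $\sigma P<0$, some nonzero such $\psi$ would vanish on all of them. The second identity would then make the first expectation positive. The same argument applies to $\sigma P>0$. Since $\sigma$ is supported on a $2/\nu$ fraction of the points,
$$|\mathbb E[\sigma\operatorname{sgn}P]|\le2/\nu-2|\Xi|/\nu^r=O(d/\sqrt r).\qquad\square$$

*Proof of Theorem 8.* Apply Lemma 16 with $\delta=1/m$, so that $w=O(\log(Lm))$. Apply Lemma 15 with $\rho=\mu_0$ and $F$ the set of all marked blocks. Except with exponentially small probability, $r=\Omega(m)$.

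Fix the priority order. Label $l$ ranks ahead of $l'$ exactly when $P_{ll'}>0$, where $P_{ll'}$ is their score difference plus a sufficiently small constant of the appropriate sign. This function is nowhere zero and is a sum of functions of at most $w$ coordinates. Expanding
$$\mathbb I\{h'=l\}=\prod_{l'\ne l}\frac{1+\operatorname{sgn}P_{ll'}}2$$
gives an average of signs of products. Lemma 17 applies to each product with $d=pw$. Therefore
$$\Pr[h'=l,\ \Pi=g]\le\Pr[h'=l]/|G|+O(w/\sqrt m).$$
Summing over $g$ with $l=\lambda(g)$ bounds the conditional accuracy by $A_0(\lambda)+O(w/\sqrt m)$. Averaging proves the theorem. □

*Proof of Corollary 9.* If $\Gamma_c$ is silent, then $o_c$ errs only when there is no anchor, so $R_c\to0$.

Otherwise, choose $a\in T$, $b=\varphi(\boldsymbol v)$ and $g'\in g\Gamma_c$ with $\ell(agb)\ne\ell(ag'b)$. Write $\boldsymbol v=\boldsymbol v_1\boldsymbol v_2$, where $n$ divides $|\boldsymbol v_1|$ and $|\boldsymbol v_2|<n$. Let $m\equiv|\boldsymbol v_2|\pmod n$. With probability at least $\mu_0^4$, we have $\tau_1=a$, $\tau_{M-1}=e$, $\tau_M=e\varphi(\boldsymbol v_1)$ and remainder $\boldsymbol v_2$.

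On this event, fix all blocks except the second, and put $u=e\tau_3\cdots\tau_{M-1}\in G$. The choices $\tau_2=gu^{-1}$ and $\tau_2=g'u^{-1}$ give different targets. They give the same value of $o_c$, since $\Gamma_c$ is normal. Each has probability at least $\mu_0$, so $R_c\ge\mu_0^5$.

Take $\epsilon_0=\mu_0^5/2$. The three cases now follow from Theorem 5, Theorem 8 and Eq. (3). □

## E Complete Proofs for Theorem 10

**First conclusion.** Apply Eq. (3) with the constant gap $\min(1/2,R_\infty-\epsilon)$. From $N\le L$ we get $\log L=\Omega(\log m)$. From $N\le D$ we then get $\log L=\Omega(\log^2(m/D))$.

For the upper bound, divide the input into $D-1$ segments of length at most $B=\lceil m/(D-1)\rceil$. A segment with symbols $(u_i,v_i)$ acts by $s\mapsto(-1)^{\sum_iu_i}s+\Delta\bmod p$, where
$$\Delta=\sum_iv_i\prod_{j>i}(1-2u_j),\qquad|\Delta|<pB.$$
For $d=\lceil\log(2pB)\rceil$, the integer $\Delta$ is determined by its residue modulo $2^d$. Expand the products. Every term with at least $d$ factors $-2u_j$ vanishes modulo $2^d$. At most $(B+1)^d$ terms remain, each depending on at most $d$ coordinates. Reducing each term into $[2^d]_0$ gives a count of size
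$$(2q(B+1))^d=2^{O(\log^2(2B))}$$
that determines $\Delta$. Merge it with $\sum_iu_i$ by Lemma 11(1). Lemma 11(2) then yields an exact plain model with $D$ layers and $D\,2^{O(\log^2(2B))}$ leaves. Since $B\le3m/D$, the claim follows.

**Second conclusion.** We use two published results. The product of a sequence over a fixed solvable group is computable in $\mathsf{ACC}^0$ (Barrington, 1989). Every $\mathsf{ACC}^0$ function is determined by the number of satisfied conjunctions in a list of $2^{(\log m)^{O(1)}}$ conjunctions, each with $(\log m)^{O(1)}$ literals (Beigel & Tarui, 1994).

Encode $\boldsymbol x$ by the bits $\mathbb I\{x_j\le i\}$. The elements $u_i$ and the estimate of $(a,b)$ in Appendix B depend on $O(\log m)$ coordinates each, so they have polynomial-size circuits of depth two. If $G$ is solvable, there is thus a predictor that equals the target on $E$ and whose $p$ label indicators lie in $\mathsf{ACC}^0$. Each indicator is determined by a count of size $2^{(\log m)^{O(1)}}$. Lemma 11 turns these counts into two plain layers of the claimed size.

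Finally, the label indicators of every finite-state task lie in $\mathsf{NC}^1$, by composing the updates along a balanced binary tree. If $\mathsf{NC}^1\subseteq\mathsf{ACC}^0$, the same construction therefore applies to every task. □
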